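\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\renewcommand{\thesection}{\Roman{section}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Hel}{\mathsf{H}^2}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}

\title{\bf Sum Capacity of the Two-Way Gaussian Channel\\ with Short-Memory Noise at High Power}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two terminals exchange messages over two channels with independent colored Gaussian noises, so each channel can serve as a noisy feedback link for the other. Assume that the noise spectra are bounded and bounded away from zero. We prove that if both covariances satisfy $\sum_k k^3|r(k)|<\infty$ and the powers exceed a finite threshold, then the sum capacity equals the sum of the two water-filling capacities. This holds over all adaptive codes, although adaptation in general enlarges the capacity region. A condition on the memory is necessary. If one spectrum has a jump and lies strictly below its water level, a nonlinear code achieves a larger sum rate. At high power no linear scheme does.
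\end{abstract}

\section{Introduction}
Two terminals are connected by a pair of additive Gaussian channels. Terminal 1 holds a message $M_1$ and transmits over
\[
Y_i=X_i+W_i,\qquad i=1,2,\dots
\]
Terminal 2 holds an independent message $M_2$ and transmits over
\[
Z_i=U_i+V_i,\qquad i=1,2,\dots
\]
The noises $W^n\sim N(0,\K_w)$ and $V^n\sim N(0,\K_v)$ are independent of each other and of $M=(M_1,M_2)$. The inputs may adapt to what has been received, subject to
\begin{equation}\label{power}
\frac1n\sum_{i=1}^n\E X_i^2(M_1,Z^{i-1})\le P_1,\qquad
\frac1n\sum_{i=1}^n\E U_i^2(M_2,Y^{i-1})\le P_2 .
\end{equation}
Li and Elia \cite{LE} studied this pair of channels when the second one only echoes the output of the first, $U_i=Y_i$, and they bounded the gain from such noisy feedback. Here the second channel may carry any combination of coded feedback and data. We ask whether feedback can gain more rate in one direction than it uses up in the other.

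Two-way channels were introduced by Shannon \cite{Shannon}. Without adaptation, stationary noises allow the rectangle $R_1\le C_1$, $R_2\le C_2$ of water-filling capacities. Let $S_w$ and $r_w$ be the spectrum and covariance of $W$. When the water covers the whole band,
\begin{equation}\label{wf}
C_1=\frac1{4\pi}\int_{-\pi}^{\pi}\log\frac{\lambda_1}{S_w(\theta)}\,d\theta,\qquad
\lambda_1=P_1+r_w(0)\ge\sup S_w ,
\end{equation}
and likewise for $C_2$ and $\lambda_2$. Han \cite{Han} proved that the rectangle is the capacity region when the noises are white. Adaptation is also useless for modulo-additive channels with independent noises that have memory \cite{SAL,WSAL}. In both settings even perfect feedback does not increase the one-way capacities, so the cut-set bound is tight.

For colored Gaussian noise, feedback does increase capacity \cite{Ozarow}. The perfect-feedback capacity is characterized in \cite{CP,Kim}; see \cite{FS} for recent work. The cut-set bound grants that capacity to both directions at once, and so it does not answer our question. The bounds of \cite{LE,LElin} assume an uncoded return link. We know of no earlier determination of the sum capacity for colored Gaussian noises on which adaptation is useful.

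This paper proves three results for spectra that are bounded and bounded away from zero.
\begin{enumerate}
\item If $\sum_k k^3|r(k)|<\infty$ for both noises and the powers exceed a finite threshold, the sum capacity is exactly $C_1+C_2$ (Theorem~\ref{thm:cap}). This covers all ARMA noises without spectral zeros.
\item The capacity region is nevertheless larger than the rectangle whenever $\lambda_1>\sup S_w$ and $r_w(k)\ne0$ for some $k\ge2$ (Theorem~\ref{thm:rect}).
\item If $\lambda_1>\sup S_w$ and $W$ has a spectral jump, or is a white noise plus a sufficiently late echo, the sum capacity exceeds $C_1+C_2$ (Theorem~\ref{thm:long} and Corollary~\ref{cor:long}). At high power this gain requires nonlinear coding (Corollary~\ref{cor:lin}).
\end{enumerate}
The first result rests on an $n$-block inequality for arbitrary encoders, which does not need stationarity (Theorem~\ref{thm:key}).

Notations: logarithms are natural, $Y_j^i=(Y_j,\dots,Y_i)$, $Y^i=Y_1^i$, and $|\cdot|$ is the Euclidean norm. The standard normal density is $\phi$. We write $h$ for differential entropy, $D(P\|Q)$ for relative entropy, and $\Hel(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The letter $c$ denotes absolute constants whose values may change.

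\section{Preliminaries}
This section fixes the coding problem and collects standard inequalities.

\begin{definition}
A code of length $n$ and rates $(R_1,R_2)$ has independent uniform messages taking $\lceil e^{nR_1}\rceil$ and $\lceil e^{nR_2}\rceil$ values, encoders satisfying \eqref{power}, and decoders $\hat M_1(M_2,Y^n)$ and $\hat M_2(M_1,Z^n)$. A rate pair is achievable if the average error probability can be made to tend to zero. The sum capacity $C_{\rm sum}$ is the supremum of $R_1+R_2$ over achievable pairs.
\end{definition}

\begin{lemma}\label{lem:std}
For probability laws $P,Q$, an event $A$ and a function $G\ge0$:
\begin{enumerate}
\item[(a)] $\Hel(P,Q)\le D(P\|Q)$ and $P(A)\le 2Q(A)+2\Hel(P,Q)$;
\item[(b)] $\E_PG\le D(P\|Q)+\log\E_Qe^G$;
\item[(c)] if $Q=N(0,\K)$, the mean $m$ of $P$ satisfies $|m|^2\le2\|\K\|D(P\|Q)$.
\end{enumerate}
\end{lemma}
Part (b) is the Donsker--Varadhan inequality, and (c) is its version for linear functions. We also need two familiar facts on adapted Gaussian shifts.

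\begin{lemma}\label{lem:drift}
Let $P$ and $P'$ have densities $\prod_l\phi(z_l-m_l(z^{l-1}))$ and $\prod_l\phi(z_l-m'_l(z^{l-1}))$ on $\R^k$. Put $\Delta(z)=m'(z)-m(z)$.
\begin{enumerate}
\item[(a)] If $A\subseteq\{|\Delta|\le\delta\}$, then $P(A)\le P'(A)+\delta$.
\item[(b)] If $0<\delta\le1$, then $P(|\Delta|>\delta)\le c\,\delta^{-2}\Hel(P,P')$.
\end{enumerate}
The same holds if the drifts also depend on an initial random variable with the same law under $P$ and $P'$.
\end{lemma}
\begin{proof}
(a) Let $P''$ use the drift $m'_l$ as long as $\Delta_1^2+\dots+\Delta_l^2\le\delta^2$, and $m_l$ afterwards. Then $P''(A)=P'(A)$ and $D(P\|P'')\le\delta^2/2$. Apply Pinsker's inequality.

(b) With $N=z-m(z)$,
\[
\sqrt{dP'/dP}=\big(e^{\frac34\Delta\cdot N-\frac9{32}|\Delta|^2}\big)^{2/3}e^{-|\Delta|^2/16}.
\]
The expression in parentheses has mean one under $P$. H\"older's inequality gives
\[
\Hel(P,P')\ge2-2\big(\E_Pe^{-3|\Delta|^2/16}\big)^{1/3}\ge\tfrac23\E_P\big(1-e^{-3|\Delta|^2/16}\big),
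\]
which implies (b). The last assertion follows by averaging.
\end{proof}

\section{The N-block Sum Capacity}
In this section the noises may be time-varying, and $M_1,M_2$ are arbitrary independent random variables. Put
\[
\lambda_1=P_1+\frac1n\operatorname{tr}\K_w,\qquad
C_{1,n}=\frac1{2n}\log\frac{\lambda_1^n}{\det\K_w},
\]
and define $\lambda_2$ and $C_{2,n}$ in the same way. If $\K_w\le\lambda_1\I$, a nonadaptive Gaussian input of covariance $\lambda_1\I-\K_w$ attains $C_{1,n}$. In Lemma~\ref{lem:bal} and Theorem~\ref{thm:key} we also allow $U_i$ to depend on $Y_i$, which is the timing of \cite{LE}.

\begin{definition}
The leakages of a pair of encoders are
\[
J_{1,i}=I(Z^{i-1};Y_i|Y^{i-1},M),\qquad J_{2,i}=I(Y^i;Z_i|Z^{i-1},M).
\]
The deviation of the forward output from white noise is
\[
D_i=\E\,D\big(P_{Y_i|M_2,Y^{i-1}}\,\big\|\,N(0,\lambda_1)\big).
\]
Their sums over $i\le n$ are $J_1$, $J_2$ and $D$. We put $J=J_1+J_2$.
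\end{definition}
By the conservation law for directed information \cite{MM}, $J=I(Y^n;Z^n|M)$. A leakage of this kind is the term subtracted in the residual directed information of Li and Elia \cite{LEflow}.

\begin{lemma}\label{lem:bal}
We have $J_1=h(Y^n|M)-h(W^n)$, $J_2=h(Z^n|M)-h(V^n)$, and
\begin{equation}\label{bal}
I(M_1;Y^n|M_2)\le nC_{1,n}+\frac1{\lambda_1}\sum_{i=1}^n\E X_iW_i-D-J_1 .
\end{equation}
\end{lemma}
\begin{proof}
The identities follow from $h(Y_i|Y^{i-1},Z^{i-1},M)=h(W_i|W^{i-1})$ and $h(Z_i|Y^i,Z^{i-1},M)=h(V_i|V^{i-1})$. Also
\[
h(Y^n|M_2)=\frac n2\log(2\pi\lambda_1)+\frac{\E|Y^n|^2}{2\lambda_1}-D,
\qquad \E|Y^n|^2\le n\lambda_1+2\sum_i\E X_iW_i .
\]
Subtract $h(Y^n|M)=h(W^n)+J_1$.
\end{proof}

Thus adaptation gains only through the correlation of input and noise. The next theorem bounds this correlation linearly in the losses.

\begin{theorem}\label{thm:key}
There is an absolute constant $c_0$ with the following property. Suppose that $a_w\I\le\K_w\le\lambda_1\I$ with $a_w>0$, and that $\K_v>0$. Put
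\begin{equation}\label{kappa}
\kappa_w=\frac{c_0}{\sqrt{a_w\lambda_1}}\sum_{k\ge1}k^3\max_i|\K_w(i,i-k)| .
\end{equation}
Then every pair of encoders satisfying \eqref{power} obeys
\begin{equation}\label{key}
\frac1{\lambda_1}\sum_{i=1}^n\E X_iW_i\le\kappa_w(J+D).
\end{equation}
\end{theorem}
\begin{proof}
For $j<i$ write
\[
W_j=\E[W_j\,|\,W_l:\ l<i,\ l\ne j]+\sigma_{ij}\zeta_{ij},\qquad\zeta_{ij}\sim N(0,1).
\]
Then $\sigma_{ij}^2\ge a_w$, and $\zeta_{ij}/\sigma_{ij}$ is the $j$th entry of $\operatorname{Cov}(W^{i-1})^{-1}W^{i-1}$. Since $X_i$ is a function of $(M,W^{i-1},V^{i-1})$,
\[
\E X_iW_i=\E\big[X_i\,\E[W_i|W^{i-1}]\big]=\sum_{j<i}\frac{\K_w(i,j)}{\sigma_{ij}}\,\E X_i\zeta_{ij}.
\]
Appendix A proves the local estimate
\begin{equation}\label{local}
|\E X_i\zeta_{ij}|\le c\,(i-j)^2\sqrt{\lambda_1}\sum_{l=j}^i(J_{1,l}+J_{2,l}+D_l).
\end{equation}
For a fixed lag $k=i-j$, each index $l$ lies in at most $k+1$ of the windows $[j,i]$. Summing gives \eqref{key}.
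\end{proof}

\begin{remark}
The difficulty in \eqref{local} comes from rare, very large inputs. One bit of feedback can select the sign of an input of any amplitude, and $D$ hardly penalizes that input if only a few messages use it. The proof exploits the fact that terminal 2 does not know $M_1$. Wherever its response is sensitive to $Y$, it leaks information under all the messages that produce such outputs. Charging the terminals for the dependence they create is in the spirit of dependence balance \cite{HW}.
\end{remark}

\begin{theorem}\label{thm:block}
Suppose that $a_w\I\le\K_w\le\lambda_1\I$ and $a_v\I\le\K_v\le\lambda_2\I$, with $a_w,a_v>0$. Define $\kappa_v$ as in \eqref{kappa}, and put $\kappa=\max(\kappa_w,\kappa_v)$. If $\kappa\le\mu\le1-\kappa$, then
\begin{equation}\label{block}
\mu I(M_1;Y^n|M_2)+(1-\mu)I(M_2;Z^n|M_1)\le n\big(\mu C_{1,n}+(1-\mu)C_{2,n}\big)
\end{equation}
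for all encoders. Nonadaptive Gaussian inputs attain equality.
\end{theorem}
\begin{proof}
Since $\kappa\le1$, \eqref{bal} and \eqref{key} give
\begin{equation}\label{oneway}
I(M_1;Y^n|M_2)\le nC_{1,n}+\kappa_wJ-J_1 .
\end{equation}
Exchanging the terminals gives $I(M_2;Z^n|M_1)\le nC_{2,n}+\kappa_vJ-J_2$, by the symmetric formulas for $J_1,J_2$ in Lemma~\ref{lem:bal}. The weighted sum of the extra terms is at most $(\kappa-\mu)J_1+(\kappa-1+\mu)J_2\le0$.
\end{proof}

Call a scheme \emph{linear} if $M_1,M_2$ are Gaussian vectors and both encoders are linear. This is the two-way form of the Cover--Pombra scheme. For such schemes the length of the memory plays no role.

\begin{corollary}\label{cor:lin}
If $\K_w,\K_v>0$, $\lambda_1\ge32\|\K_w\|$ and $\lambda_2\ge32\|\K_v\|$, then every linear scheme satisfies \eqref{block} with $\mu=1/2$.
\end{corollary}
\begin{proof}
It suffices to prove \eqref{key} with $1/2$ in place of $\kappa_w$. Put $\hat W=\E[W^n|M,Z^n]$ and $\hat Y=X^n-\E[X^n|M]+\hat W$. Let $\lambda_1x_l$ be the eigenvalues of $\operatorname{Cov}\hat Y$. We have
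\[
\operatorname{Cov}(Y^n|M)=\operatorname{Cov}\hat Y+\operatorname{Cov}(W^n|M,Z^n),
\]
and the last matrix is at most $\lambda_1\I$. Also $\operatorname{Cov}(Y^n|M_2)\ge\operatorname{Cov}\hat Y$. Joint Gaussianity therefore gives
\[
2J\ge\sum_l\log(1+x_l),\qquad 2D\ge\sum_{l:\,x_l>1}(x_l-1-\log x_l).
\]
Each $l$ contributes at least $x_l/2$ to the sum of these bounds, so $\E|\hat Y|^2\le4\lambda_1(J+D)$. Since $I(W^n;M,Z^n)=J_2$, Lemma~\ref{lem:std}(c) gives $\E|\hat W|^2\le2\|\K_w\|J$. Hence
\[
\sum_i\E X_iW_i=\E(\hat Y-\hat W)\cdot\hat W\le\sqrt{8\lambda_1\|\K_w\|}\,(J+D)\le\tfrac12\lambda_1(J+D).\qedhere
\]
\end{proof}

\section{The Sum Capacity}
From now on the noises are stationary, with spectral densities
\[
0<a_w\le S_w\le b_w<\infty,\qquad 0<a_v\le S_v\le b_v<\infty .
\]
We put $\kappa_w=c_0(a_w\lambda_1)^{-1/2}\sum_{k\ge1}k^3|r_w(k)|$, define $\kappa_v$ likewise, and let $\kappa=\max(\kappa_w,\kappa_v)$.

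\begin{theorem}\label{thm:cap}
If $\lambda_1\ge b_w$, $\lambda_2\ge b_v$ and $\kappa\le1/2$, then
\[
C_{\rm sum}=C_1+C_2=\frac1{4\pi}\int_{-\pi}^{\pi}
\log\frac{(P_1+r_w(0))(P_2+r_v(0))}{S_w(\theta)S_v(\theta)}\,d\theta .
\]
Moreover, $(C_1,C_2)$ maximizes $\mu R_1+(1-\mu)R_2$ over the capacity region for every $\mu\in[\kappa,1-\kappa]$.
\end{theorem}
\begin{proof}
Fano's inequality gives $nR_1\le I(M_1;Y^n|M_2)+o(n)$ and $nR_2\le I(M_2;Z^n|M_1)+o(n)$. Theorem~\ref{thm:block} applies for every $n$. By Szeg\H{o}'s theorem, $C_{1,n}\to C_1$ and $C_{2,n}\to C_2$. Two independent water-filling codes give achievability.
\end{proof}

\begin{remark}
If both sums $\sum k^3|r(k)|$ are finite, the hypotheses hold at all sufficiently large powers. At fixed positive powers and noise variances they hold whenever these sums are small enough. A direction with white noise imposes no condition on its power. When $\kappa<1/2$, the region has a corner at $(C_1,C_2)$.
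\end{remark}

Now remove $M_2$. This leaves the noisy feedback channel of \cite{LE} with an encoder in the feedback link. Denote its capacity by $C_{fb}^{coded}$.

\begin{corollary}\label{cor:fb}
If $V$ is white, $\lambda_1\ge b_w$ and $\kappa_w\le1$, then $C_{fb}^{coded}\le C_1+\kappa_wC_2$. This holds even if $U_i$ may depend on $Y_i$.
\end{corollary}
\begin{proof}
By \eqref{oneway}, $I(M_1;Y^n)\le nC_{1,n}+\kappa_wJ_2$. Also $J_2\le h(Z^n)-h(V^n)\le nC_2$.
\end{proof}

So for short-memory noise each bit of feedback capacity buys $O(P_1^{-1/2})$ bits of forward capacity. The gain is still positive, as a perturbation of the linear scheme in \cite{LElin} shows.

\begin{theorem}\label{thm:rect}
If $\lambda_1>b_w$, $P_2>0$ and $r_w(k)\ne0$ for some $k\ge2$, then some rate $R_1>C_1$ is achievable.
\end{theorem}
\begin{proof}
Let $U_i=\epsilon Y_{i-1}$, where $0<\epsilon^2\lambda_1<P_2$. At time $i>k$, terminal 1 knows $W_{i-k}+V_{i-k+1}/\epsilon$. It adds $b$ times this quantity to a nonadaptive codeword. The codeword then sees Gaussian noise with spectrum
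\[
|1+be^{\mathrm{i}k\theta}|^2S_w+b^2S_v/\epsilon^2 .
\]
The logarithmic integral of this spectrum exceeds that of $S_w$ by $O(b^2)$. For small $b$, the remaining power fills the whole band to the level $\lambda_1+2br_w(k)$. The rate is $C_1+br_w(k)/\lambda_1+O(b^2)$. Take $b$ small, with the sign of $r_w(k)$.
\end{proof}

When Theorems~\ref{thm:cap} and~\ref{thm:rect} both apply, the capacity region lies strictly between the nonadaptive rectangle and the cut-set rectangle.

\section{Noise with Long Memory}
Corollary~\ref{cor:lin} might suggest that the memory condition in Theorem~\ref{thm:cap} can be dropped. It cannot. What matters is the number of directions in which the past of the noise is correlated with its future.

\begin{theorem}\label{thm:long}
Let $\lambda_1>b_w$, $P_2>0$ and $s>0$. There is an integer $L$, depending only on $s,\lambda_1,b_w,a_v,b_v$ and $P_2$, with the following property. If for some $p$ the Hankel matrix $(r_w(i+j))_{i,j=1}^p$ has $L$ singular values that are at least $s$, then $C_{\rm sum}>C_1+C_2$.
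\end{theorem}

The proof is in Appendix B. In each frame terminal 2 returns one noisy symbol, a sum of rapidly oscillating functions of its observations. Terminal 1 keeps only its sign. Combined with the codeword, this bit reveals a direction in which the coming noise is biased, while that direction remains almost unknown to terminal 2. The cost per frame is bounded, and the gain grows with the frequency of oscillation. Related devices are the modulo feedback of \cite{BS} and the non-Gaussian perturbations of \cite{AZ}.

\begin{corollary}\label{cor:long}
Let $\lambda_1>b_w$ and $P_2>0$. Then $C_{\rm sum}>C_1+C_2$ in each of these cases:
\begin{enumerate}
\item[(a)] $W_i=N_i+\alpha N_{i-d}$, where $N$ is white, $0<|\alpha|<1$, and $d$ is large enough given the other parameters;
\item[(b)] $S_w$ does not have vanishing mean oscillation, for example because it has a jump.
\end{enumerate}
In case (b), moreover, $(C_{fb}^{coded}-C_1)/C_2\to\infty$ as $P_2\to0$.
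\end{corollary}
\begin{proof}
In (a) take $p=d-1$. The Hankel matrix is $r_w(d)$ times a permutation matrix, and neither $r_w(d)$ nor the spectral bounds depend on $d$.

For (b) we use Hartman's theorem in the following form \cite[Ch.~1]{Peller}. For a bounded real function $S_w$, the operator $(r_w(i+j))_{i,j\ge1}$ is compact on $\ell^2$ if and only if $S_w$ has vanishing mean oscillation. A noncompact operator has all its singular values at least $2s$, for some $s>0$. For each $L$, a large enough finite section then has $L$ singular values at least $s$. The last assertion is proved at the end of Appendix B.
\end{proof}

For example, white noise plus ideally band-limited Gaussian interference falls under (b). For the echo in (a) with white $V$, both behaviors occur. There is no gain when $P_1$ exceeds a constant times $d^6$, and there is a gain when $d$ is large compared with $P_1$.

\section{Conclusion}
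We have determined the sum capacity of the two-way Gaussian channel with independent short-memory noises above a finite power threshold. In that regime feedback can raise either rate, but it costs at least as much in the other direction. For a spectral jump the conclusion fails at every power whose water level lies strictly above the spectrum.

We have not optimized $c_0$ or the exponent in $\sum k^3|r(k)|$, and the gains proved in Theorem~\ref{thm:long} are very small. The rest of the capacity region, the case in which the water does not cover the band, and the capacity with the uncoded feedback of \cite{LE} are not determined here.

\section{Appendix}
\subsection*{A. Proof of the local estimate \eqref{local}}

Fix $j<i$, and write $k=i-j$, $\lambda=\lambda_1$ and $\zeta=\zeta_{ij}$. Multiplying $Z^n,U^n,V^n$ by the inverse of the lower triangular Cholesky factor of $\K_v$ preserves causality and all quantities in \eqref{local}. So we may assume that $V$ is white with unit variance. Let $\gamma$ denote the law $N(0,\lambda\I)$, or its density, in any dimension. Put
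\[
\by=Y_j^{i-1},\quad \bz=Z_j^{i-1},\quad \bw=W_{j+1}^{i-1},\quad
\cB=\sigma(M_2,Y^{j-1})\subseteq\cF=\sigma(M,Y^{j-1},Z^{j-1}).
\]
Let $\eta$ be the mutual information between $(\by,Y_i)$ and $\bz$ under the conditional law given $\cF$. It is an $\cF$-measurable random variable. Put
\[
\cE=\E[\eta|\cB]+D\big(P_{(\by,Y_i)|\cB}\,\big\|\,\gamma\big).
\]
Expanding in time order,
\[
\E\eta=\sum_{l=j}^iI(Z_j^{l-1};Y_l|Y_j^{l-1},\cF)+\sum_{l=j}^{i-1}I(Y_j^l;Z_l|Z_j^{l-1},\cF)
\le\sum_{l=j}^i(J_{1,l}+J_{2,l}),
\]
because conditioning reduces entropy. The second term of $\cE$ has mean $\sum_{l=j}^iD_l$. It therefore suffices to prove
\begin{equation}\label{goal}
|\E[X_i\zeta|\cB]|\le ck^2\sqrt\lambda\,\cE .
\end{equation}

Given $\cF$, the symbol $Z_l$ depends on $(W_j^i,Z_j^{l-1})$ only through $Y_j^l$. Hence, under the conditional law given $\cF$,
\begin{equation}\label{noiseinfo}
I(W_j^i;\bz)\le\sum_lI(Y_j^l;Z_l|Z_j^{l-1})\le\eta .
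\end{equation}
Set $W^\circ=W_i-\E[W_i|\cF]$ and $X^\circ=Y_i-W^\circ$. Given $\cF$, the variable $X^\circ$ is a function of $\bz$, and $W^\circ\sim N(0,\sigma^2)$ with $0<\sigma^2\le\lambda$. The variable $\zeta$ is independent of $(\cF,\bw)$, so $\E[X_i\zeta|\cF]=\E[X^\circ\zeta|\cF]$. This vanishes when $\eta=0$. When $\eta>0$, put
\[
\ell=\log(2+1/\eta),\qquad u_0=\Big\lceil\sqrt{8\ell+4\log(k+1)}\Big\rceil,
\]
and let $\bar X$ be $X^\circ$ clipped to $[-8u_0\sqrt\lambda,\,8u_0\sqrt\lambda]$.

\medskip\noindent\textit{Step 1: the clipped part.}
In this step all laws are conditional on $\cF$. By \eqref{noiseinfo} and Lemma~\ref{lem:std}(a),
\[
\E\,\Hel\big(P_{Y_i|\bz},N(X^\circ,\sigma^2)\big)\le\eta,\qquad \E\,\Hel(P_{Y_i|\bz},P_{Y_i})\le\eta .
\]
So $\E\,\Hel(N(X^\circ,\sigma^2),P_{Y_i})\le4\eta$. Choose a number $m$ with $\Hel(N(m,\sigma^2),P_{Y_i})\le4\eta$, and put $\Xi=(X^\circ-m)/\sigma$. The triangle inequality gives $2\E(1-e^{-\Xi^2/8})\le16\eta$. Thus $\E\min(\Xi^2,1)\le c\eta$, and the event $A=\{|\Xi|>1\}$ has probability at most $c\eta$.

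Consider
\[
G_1=\frac{(W^\circ)^2}{4\sigma^2},\qquad G_2=\frac18\min\Big\{\frac{(Y_i-m)^2}{\sigma^2},\ell\Big\}.
\]
We have $\E e^{G_1}=\sqrt2$. Outside $A$ we have $G_2\le\frac14+G_1$, so $\E e^{G_2}\le c+e^\ell P(A)\le c$. The event $A$ is determined by $\bz$. Apply Lemma~\ref{lem:std}(b) to the joint law of $(\bz,W^\circ)$, or of $(\bz,Y_i)$, against the product of its marginals. This gives
\[
\E[1_AG_a]\le\eta+P(A)\,\E e^{G_a}\le c\eta,\qquad a=1,2.
\]
Since $\min(\Xi^2,\ell)\le8G_1+16G_2$, it follows that $\E\min(\Xi^2,\ell)\le c\eta$. Now $u_0^2\le ck\ell$, so
\[
\operatorname{Var}\bar X\le\E\min(\sigma^2\Xi^2,\,256u_0^2\lambda)\le ck\lambda\eta .
\]
By \eqref{noiseinfo} and Lemma~\ref{lem:std}(c), $\E(\E[\zeta|\bz])^2\le2\eta$. The Cauchy--Schwarz inequality yields
\begin{equation}\label{clipped}
|\E[\bar X\zeta|\cF]|\le c\sqrt{k\lambda}\,\eta .
\end{equation}

\medskip\noindent\textit{Step 2: the set where terminal 2 is sensitive is small.}
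Write $U_j^{i-1}=\psi(\by)$. The map $\psi:\R^k\to\R^k$ is determined by $\cB$, and its first $l$ components $\psi^l$ depend only on the first $l$ coordinates. For $y\in\R^k$ put
\[
y\oplus d=(y_1+\sigma_{ij}d,\,y_2,\dots,y_k).
\]
Given $\cF$, the vector $\by$ is a function of $(\zeta,\bw,\bz)$. Let $\by_t=\by_t(\bw,\bz)$ be this function at $\zeta=t$. The inputs of terminal 1 are fixed by $\bz$, so
\[
\by_{t+d}=\by_t\oplus d .
\]
The first $l$ coordinates of $\by_t$ involve only the first $l-1$ coordinates of $\bz$. Let $P_t$ be the law of $(\bw,\bz)$ given $\cF$ and $\zeta=t$. These laws have the form in Lemma~\ref{lem:drift}, with initial variable $\bw$ and drift $\psi(\by_t)$.

Let $\bar P=\int P_t\phi(t)dt$. By \eqref{noiseinfo}, $\int\phi(t)\Hel(P_t,\bar P)dt\le\eta$. Hence, for every $d$,
\begin{equation}\label{pair}
\int\min\{\phi(t),\phi(t+d)\}\,\Hel(P_t,P_{t+d})\,dt\le4\eta .
\end{equation}
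For $|d|\le1$ and $0<\delta\le1$, define $S=\{y:|\psi(y\oplus d)-\psi(y)|>\delta\}$. We claim that
\begin{equation}\label{mass}
\int_S\min\{\gamma(y),\gamma(y\oplus d)\}\,dy\le c\,\delta^{-2}\cE .
\end{equation}
It suffices to bound $\gamma(S_0)$, where $S_0=\{y\in S:\gamma(y)\le\gamma(y\oplus d)\}$. After a translation, the rest of the integral has the same form with $-d$ in place of $d$. Put $S_1=S_0\oplus(-d)$. By log-concavity, $\gamma(S_1)\le\gamma(S_0)$.

If $\phi(t-d)\le16\phi(t)$, then $\phi(t+d)\ge\phi(t)/(16e)$. For these $t$ we use Lemma~\ref{lem:drift}(b):
\[
P_t(\by_t\in S_0)\le c\,\delta^{-2}\Hel(P_t,P_{t+d}).
\]
For the other $t$ we use Lemma~\ref{lem:std}(a):
\[
P_t(\by_t\in S_0)\le2P_{t-d}(\by_{t-d}\in S_1)+2\Hel(P_t,P_{t-d}).
\]
Integrate against $\phi(t)$, apply \eqref{pair}, and average given $\cB$. The sets $S_0,S_1$ are determined by $\cB$, so
\[
P(\by\in S_0|\cB)\le\tfrac18P(\by\in S_1|\cB)+c\,\delta^{-2}\cE .
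\]
Lemma~\ref{lem:std}(a) also gives $\gamma(S_0)\le2P(\by\in S_0|\cB)+2\cE$ and $P(\by\in S_1|\cB)\le2\gamma(S_1)+2\cE$. Hence $\gamma(S_0)\le\frac12\gamma(S_0)+c\,\delta^{-2}\cE$, which proves \eqref{mass}.

\medskip\noindent\textit{Step 3: two unlikely sets.}
For an integer $u\ge1$ and a real $g$ with $|g|\le u$, take
\[
s=\frac1{(k+1)u},\qquad d=sg,\qquad\delta=e^{-u^2}
\]
in the definition of $S$. Put $\vartheta(y)=\log[\gamma(y)/\gamma(y\oplus d)]$. It depends only on $y_1$, and $\vartheta(y\oplus d)\ge\vartheta(y)$. Define
\begin{align*}
B'&=\{(y,y_*)\in\R^{k+1}:\ y\in S,\ \vartheta(y)\le4u^2,\ |y_*|>4u\sqrt\lambda\},\\
B''&=\{y\oplus2d:\ y\in S,\ \vartheta(y)>4u^2\},\qquad B_{u,g}=B'\cup(B''\times\R).
\end{align*}
These sets are determined by $\cB$. In $B'$ we have $\gamma(y)\le e^{4u^2}\min\{\gamma(y),\gamma(y\oplus d)\}$, and the condition on $y_*$ has $\gamma$-probability at most $2e^{-8u^2}$. In the definition of $B''$ we have $\gamma(y\oplus2d)\le e^{-4u^2}\min\{\gamma(y),\gamma(y\oplus d)\}$. So \eqref{mass} gives
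\[
\gamma(B_{u,g})\le ce^{-2u^2}\cE .
\]
Fix $g$. Let $\Phi$ be the supremum of $u^2$ over those $u\ge|g|$ for which $(\by,Y_i)\in B_{u,g}$, with $\Phi=0$ if there is none. Then $\sum_uu1_{B_{u,g}}\le\Phi$ and $\E_\gamma e^\Phi\le1+c\cE$. Writing $\pi_{u,g}=P((\by,Y_i)\in B_{u,g}|\cF)$, we obtain from Lemma~\ref{lem:std}(b)
\begin{equation}\label{levels}
\sum_{u\ge|g|}u\,\E[\pi_{u,g}|\cB]\le c\,\cE .
\end{equation}

\medskip\noindent\textit{Step 4: a large input at a sensitive point forces one of these sets.}
Condition on $\cF$, and suppose that $u^2\ge4\log(k+1)$. We claim that
\begin{equation}\label{force}
P\big(|X^\circ|>8u\sqrt\lambda,\ \by\in S,\ |\zeta|\le u\big)\le ce^{-u^2/4}+cke^{|g|}\pi_{u,g}.
\end{equation}
On the part of this event where $\vartheta(\by)\le4u^2$, either $|W^\circ|>4u\sqrt\lambda$ or $(\by,Y_i)\in B'$. That part has probability at most $2e^{-8u^2}+\pi_{u,g}$.

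For the other part, let $\tau(y)$ be the least $l$ with $|\psi^l(y\oplus d)-\psi^l(y)|>\delta$, and let $\tau(y)=\infty$ outside $S$. Take $y\in S$ with $\vartheta(y)>4u^2$, and put $\tau_m=\tau(y\oplus md)$. Let $m\ge0$ be the first index with $\tau_{m+1}\ge\tau_m$. Since $k\ge\tau_0>\dots>\tau_m\ge1$, we have $m\le k-1$. With $l=\tau_m$, all of $\tau_0,\dots,\tau_{m+1}$ are at least $l$. Therefore $y$ lies in the set $A_{m,l}$ defined by
\[
\tau(y\oplus md)=l,\qquad \vartheta(y\oplus md)>4u^2,\qquad
|\psi^{l-1}(y\oplus(m+2)d)-\psi^{l-1}(y)|\le(k+1)\delta .
\]
Membership in $A_{m,l}$ depends only on the first $l$ coordinates of $y$. So the event $\{\by_t\in A_{m,l}\}$ depends only on $\bw$ and the first $l-1$ coordinates of $\bz$. Put $t'=t+(m+2)d$. Lemma~\ref{lem:drift}(a), applied to those coordinates, gives
\[
P_t(\by_t\in A_{m,l})\le P_{t'}(\by_t\in A_{m,l})+(k+1)\delta .
\]
For fixed $m$ these events are disjoint in $l$, and each implies $\by_{t'}\in B''$. Also $|t'-t|\le|g|/u\le1$, so $\phi(t)\le e^{|g|+1/2}\phi(t')$ for $|t|\le u$. Integrate over $|t|\le u$ and sum over $l$ and $m$. The part under consideration has probability at most
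\[
ke^{|g|+1/2}P(\by\in B'')+k^2(k+1)\delta .
\]
Since $(k+1)^3\delta\le e^{-u^2/4}$, this proves \eqref{force}.

\medskip\noindent\textit{Step 5: the excess over the clipping level.}
Still conditioning on $\cF$, let $u\ge u_0$. Let $H\subseteq\{|X^\circ|>8u\sqrt\lambda\}$ be an event determined by $\bz$, and put $p(t)=P_t(H)$.

Let $\xi,\xi'$ be jointly normal, standard, with correlation $1-s^2/2$. Then $g=(\xi'-\xi)/s$ is standard normal, and $\E[\xi'-\xi|\xi]=-s^2\xi/2$. By exchangeability,
\[
|\E\zeta1_H|=|\E\,\xi p(\xi)|=\frac1s\big|\E\,g\,(p(\xi')-p(\xi))\big|
\le\frac2s\,\E\,|g|\,\big(p(\xi)-p(\xi+sg)\big)_+ .
\]
By Cauchy--Schwarz, the event that $|g|>u$ or $|\xi|>u$ contributes at most $2e^{-u^2/4}$ to the last expectation. Given $g$, the law of $\xi$ is $N(-sg/2,1-s^2/4)$. Its density on $[-u,u]$ is at most $ce^{|g|}\phi$. For $|g|\le u$, Lemma~\ref{lem:drift}(a) applied to $H\cap\{\by_t\notin S\}$ gives
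\[
p(t)-p(t+sg)\le P_t(H,\ \by_t\in S)+\delta .
\]
Combining these facts with \eqref{force},
\begin{equation}\label{event}
|\E[\zeta1_H|\cF]|\le ck^2u\Big(e^{-u^2/4}+\int_{-u}^ue^{3|g|}\pi_{u,g}\,\phi(g)\,dg\Big).
\end{equation}
Now write
\[
X^\circ-\bar X=\int_{8u_0\sqrt\lambda}^\infty\big(1\{X^\circ>x\}-1\{X^\circ<-x\}\big)\,dx ,
\]
and apply \eqref{event} for $8u\sqrt\lambda\le x<8(u+1)\sqrt\lambda$. We have $\sum_{u\ge u_0}ue^{-u^2/4}\le ce^{-u_0^2/8}\le ce^{-\ell}\le c\eta$. Hence
\[
|\E[(X^\circ-\bar X)\zeta|\cF]|\le ck^2\sqrt\lambda\Big(\eta+\int_{\R}e^{3|g|}\sum_{u\ge|g|}u\,\pi_{u,g}\,\phi(g)\,dg\Big).
\]
Add \eqref{clipped}, average given $\cB$, and use \eqref{levels}. This proves \eqref{goal}. \qed

\subsection*{B. Proof of Theorem \ref{thm:long}}

Fix $\rho\in(0,1)$ with $\lambda_1(1-\rho^2)>b_w$. For a frequency $\omega\ge1$ to be chosen, put
\[
\theta=e^{-\omega^2(1-\rho^2)/(2\rho^2)},\qquad L=\lceil\theta^{-4}\rceil,\qquad\epsilon=\frac1{\theta\sqrt L}.
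\]
Then $\epsilon^2\theta^2=1/L$ and $\epsilon^4\le1/L$. Divide time into $m$ frames of length $T\ge2p+1$, so that $n=mT$. In each frame, the singular value decomposition gives orthonormal vectors $e_1,\dots,e_L$ supported on positions $1,\dots,p$, and orthonormal vectors $e'_1,\dots,e'_L$ supported on positions $p+2,\dots,2p+1$, such that
\[
\E(e'_l\cdot W)(e_{l'}\cdot W)=s_l1\{l=l'\},\qquad s_l\ge s .
\]

\medskip\noindent\textit{The random code.}
We use a level $\lambda$, specified below, that tends to $\lambda_1$ as $T\to\infty$. A codeword of terminal 1 is a pair $(A,S^0)$ of independent stationary Gaussian sequences. The sequence $A$ is white with unit variance, and $S^0$ has spectrum $\lambda(1-\rho^2)-S_w$, which is positive for large $T$. Put $S=\rho\sqrt\lambda A+S^0$. Then
\[
Y^0:=S+W=\sqrt\lambda\big(\rho A+\sqrt{1-\rho^2}\,N\big),
\]
where $N$ is white with unit variance and independent of $A$. A codeword $S'$ of terminal 2 is stationary Gaussian, with the water-filling spectrum for power $P_2-2/T$. All codewords are drawn independently.

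Terminal 1 sends $S$ and terminal 2 sends $S'$, with two changes in each frame. Put $y_l=e_l\cdot Y/\sqrt\lambda$ and $\alpha_l=e_l\cdot A$. At position $p+1$, terminal 2 adds
\[
\Theta=L^{-1/2}\sum_{l=1}^L\big(e^{-\omega^2/2}-\cos\omega y_l\big).
\]
Terminal 1 takes the sign $F$ of the symbol received at that position, and adds the vector
\[
G=\sqrt\lambda\,\epsilon F\sum_{l=1}^L\sin(\omega\alpha_l/\rho)\,e'_l .
\]
Both operations are causal, and $Y=Y^0$ on positions $1,\dots,p$. The pairs $(y_l,\alpha_l)$ are independent standard normal pairs with correlation $\rho$. Hence $\E\Theta=0$, $\E\Theta^2\le1$, and
\begin{equation}\label{atten}
\E[\sin(\omega\alpha_l/\rho)\,|\,y_l]=\theta\sin\omega y_l .
\end{equation}

\medskip\noindent\textit{Power.}
The term $S'+V$ added to $\Theta$ is Gaussian, independent of $(A,S^0,W)$, and has variance in $[a_v,P_2+b_v]$. Thus $\E[F|A,S^0,W]=\chi(\Theta)$ for a smooth increasing function $\chi$. On $[-2,2]$ we have $\chi'\ge c_1$, where $c_1>0$ depends only on $a_v$ and $P_2+b_v$. Gaussian integration by parts in $W$, followed by \eqref{atten}, gives
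\[
\E\,G\cdot W=\frac\omega L\sum_ls_l\,\E\big[\chi'(\Theta)\sin^2\omega y_l\big]
\ge c_1s\omega\Big(\frac{1-e^{-2}}2-\frac14\Big)\ge\frac{c_1s\omega}6=:\Gamma .
\]
Here we used $P(|\Theta|>2)\le1/4$. The entries of $Y^0$ on the support of $G$ are independent of $G$. So $\E\,G\cdot Y^0=0$, and $\E\,G\cdot S\le-\Gamma$. The number $\beta=\E|G|^2/\lambda$ does not depend on $\lambda$ or $T$. Define $\lambda$ by
\[
(T+\beta)\lambda=T\lambda_1+\Gamma .
\]
The mean energy of terminal 1 in a frame is then at most
\[
T(\lambda-r_w(0))+\beta\lambda-2\Gamma=TP_1-\Gamma .
\]
That of terminal 2 is at most $TP_2-1$, and that of $Y$ equals $(T+\beta)\lambda$. The underlying Gaussian processes have spectral densities and are therefore mixing. By the ergodic theorem, the three empirical powers converge to their means in $L^1$ as $m\to\infty$.

\medskip\noindent\textit{The forward rate.}
For $f\in\{\pm1\}^m$, let $x(w,f)$ be the input produced by codeword $w$ when the signs are $f$. Let $p_W$ be the density of $W^n$, and let $q_f(y)=\E\,p_W(y-x(w,f))$, averaged over a random codeword. Put $q=\sum_fq_f$. Terminal 2 looks for the unique $w$ with
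\[
\sum_fp_W(Y^n-x(w,f))\ge e^{nR_1+\sqrt n}q(Y^n).
\]
By Markov's inequality, a wrong codeword passes with probability at most $e^{-nR_1-\sqrt n}$.

Let $\gamma$ be the density of $N(0,\lambda\I)$. In an orthonormal basis containing all the $e_l$ and $e'_l$, the density $q_f$ factors over the $mL$ coordinate pairs $(e_l,e'_l)$, and it agrees with $\gamma$ in the remaining coordinates. Let $\alpha,\alpha'$ be conditionally independent copies of $\alpha_l$ given $y_l$. Each pair contributes to $\int q_f^2/\gamma$ the factor
\[
\E\exp\big(\epsilon^2\sin(\omega\alpha/\rho)\sin(\omega\alpha'/\rho)\big)\le1+\epsilon^2\theta^2+\epsilon^4\le1+2/L .
\]
So $\int q_f^2/\gamma\le e^{2m}$. The actual density of $Y^n$ is at most $q$, and therefore
\[
\E\frac{q(Y^n)}{\gamma(Y^n)}\le\int\frac{q^2}\gamma\le(4e^2)^m .
\]
Thus $q(Y^n)\le e^{4m}\gamma(Y^n)$ with probability tending to one. For the true codeword, the left side of the test is at least $p_W(W^n)$. Also $-n^{-1}\log p_W(W^n)$ tends in probability to the entropy rate $\bar h$ of $W$. Decoding therefore succeeds if $R_1$ is less than
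\begin{equation}\label{fwd}
\frac12\log(2\pi e\lambda)+\frac\beta{2T}-\bar h-\frac4T
\ \ge\ C_1+\frac12\log\Big(1+\frac\Gamma{\lambda_1T}\Big)-\frac4T .
\end{equation}
The inequality uses $\log(1+\beta/T)\le\beta/T$.

\medskip\noindent\textit{The reverse rate.}
We have $Z^n=S'+V^n+Q$, where $Q$ holds the symbols $\Theta$ and is zero elsewhere. The vector $Q$ is a function of $Y^0$, so it is independent of $(S',V^n)$. Let $p_V$ and $q'$ be the Gaussian densities of $V^n$ and $S'+V^n$. Terminal 1 uses the test
\[
p_V(Z^n-S')\ge e^{nR_2+\sqrt n}q'(Z^n).
\]
Wrong codewords are bounded as before. For the true codeword, the log-likelihood ratio is at least its value at $Q=0$, minus $|Q|^2/(2a_v)$, plus terms linear in $Q$ that have mean zero and variance $O(n)$. Divided by $n$, its value at $Q=0$ tends in probability to the water-filling capacity at power $P_2-2/T$. That capacity has slope at most $1/(2a_v)$ in the power. Also $|Q|^2/m\to\E\Theta^2\le1$. So decoding succeeds if
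\[
R_2<C_2-\frac2{a_vT}.
\]

\medskip\noindent\textit{Choice of parameters.}
The error probabilities, averaged over the codebooks, tend to zero. The expected powers given the codebooks converge in $L^1$ to values below $P_1$ and $P_2$. Hence there are deterministic codebooks that satisfy \eqref{power} and have vanishing error. Choose $\omega$ so that $\Gamma>2\lambda_1(4+2/a_v)$. This fixes $L$ in terms of the stated parameters. For large $T$,
\[
C_{\rm sum}-C_1-C_2\ge\frac12\log\Big(1+\frac\Gamma{\lambda_1T}\Big)-\frac{4+2/a_v}T>0 ,
\]
which proves Theorem~\ref{thm:long}.

For the last assertion of Corollary~\ref{cor:long}, take $S'=0$ and $T=\lceil2/P_2\rceil$. Then $c_1$ can be chosen independently of $P_2$. In case (b) the hypothesis on singular values holds for every $L$ with the same $s$. So \eqref{fwd} gives, for every $\omega\ge1$,
\[
\liminf_{P_2\to0}\frac{C_{fb}^{coded}-C_1}{P_2}\ge\frac{c_1s\omega}{24\lambda_1}-2 .
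\]
Let $\omega\to\infty$ and use $C_2\le P_2/(2a_v)$. \qed

\begin{thebibliography}{99}
\bibitem{LE} C.~Li and N.~Elia, ``Upper bound on the capacity of Gaussian channels with noisy feedback,'' \emph{Proc. Allerton Conf.}, 2011.
\bibitem{Shannon} C.~E. Shannon, ``Two-way communication channels,'' \emph{Proc. 4th Berkeley Symp. Math. Statist. Probab.}, vol.~1, pp.~611--644, 1961.
\bibitem{Han} T.~S. Han, ``A general coding scheme for the two-way channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~30, no.~1, pp.~35--44, 1984.
\bibitem{SAL} L.~Song, F.~Alajaji, and T.~Linder, ``Adaptation is useless for two discrete additive-noise two-way channels,'' arXiv:1606.01985, 2016.
\bibitem{WSAL} J.-J. Weng, L.~Song, F.~Alajaji, and T.~Linder, ``Capacity of two-way channels with symmetry properties,'' arXiv:1807.03422, 2018.
\bibitem{Ozarow} L.~H. Ozarow, ``Random coding for additive Gaussian channels with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~36, no.~1, pp.~17--22, 1990.
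\bibitem{CP} T.~M. Cover and S.~Pombra, ``Gaussian feedback capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, no.~1, pp.~37--43, 1989.
\bibitem{Kim} Y.-H. Kim, ``Feedback capacity of stationary Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~1, pp.~57--85, 2010.
\bibitem{FS} D.~Fay and O.~Sabag, ``Feedback capacity of stationary Gaussian channels: An optimal Schalkwijk--Kailath scheme,'' arXiv:2609.12069, 2026.
\bibitem{LElin} C.~Li and N.~Elia, ``Bounds on the achievable rate of noisy feedback Gaussian channels under linear feedback coding scheme,'' \emph{Proc. IEEE ISIT}, 2011.
\bibitem{MM} J.~L. Massey and P.~C. Massey, ``Conservation of mutual and directed information,'' \emph{Proc. IEEE ISIT}, 2005.
\bibitem{LEflow} C.~Li and N.~Elia, ``The information flow and capacity of channels with noisy feedback,'' arXiv:1108.2815, 2011.
\bibitem{HW} A.~P. Hekstra and F.~M.~J. Willems, ``Dependence balance bounds for single-output two-way channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, no.~1, pp.~44--53, 1989.
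\bibitem{BS} A.~Ben-Yishai and O.~Shayevitz, ``Interactive schemes for the AWGN channel with noisy feedback,'' arXiv:1509.03085, 2015.
\bibitem{AZ} E.~Abbe and L.~Zheng, ``A coordinate system for Gaussian networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~2, pp.~721--733, 2012.
\bibitem{Peller} V.~V. Peller, \emph{Hankel Operators and Their Applications}. New York: Springer, 2003.
\end{thebibliography}

\end{document}
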